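# Affine Partial Envelope Model in Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Envelope estimators depend on the units of the responses. The scaled partial envelope model removes this dependence by estimating the scales. With one predictor of interest, a one-dimensional envelope, normal errors and no zero coefficient, doing so uses up the entire efficiency gain. We show that non-normal errors restore a gain, even for estimators that are equivariant under every nonsingular linear transformation of the responses. We keep the independence of the material and immaterial errors and drop their orthogonality. In fixed dimension, for every error distribution with finite fourth moments, we construct an equivariant estimator that needs neither the distribution nor the envelope dimension. Its asymptotic covariance never exceeds that of least squares, and equals it only when the errors are normal and the coefficient matrix has full rank. It is efficient when the Fisher information is finite. With many responses, sub-Gaussian errors and a uniformly non-normal material part of known fixed dimension, a second equivariant estimator improves on least squares by an unbounded factor for weak signals. Outside an explicit range of very weak signals, it attains the minimax rate, and knowing the units does not improve that rate.

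*Key words and phrases:* Affine equivariance; Independent subspace analysis; Minimax rate; Partial envelope model; Scaled envelope model; Semiparametric efficiency.

## 1. Introduction

Consider the multivariate linear regression

$$
Y_i=\alpha+\beta_1X_{1i}+\beta_2X_{2i}+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}
$$

Here $Y_i\in\mathbb R^r$, and the predictors $X_{1i}\in\mathbb R^{p_1}$ and $X_{2i}\in\mathbb R^{p_2}$ are nonrandom, with $1\le p_1<r$. The errors are independent copies of a vector $\varepsilon$ with mean zero and covariance matrix $\Sigma>0$. The parameter of interest is $\beta_1$.

Cook et al. (2010) proposed to divide the response space into a material subspace, which contains the coefficients, and its orthogonal complement, which carries only independent noise. Removing that noise can reduce the variance greatly. Su and Cook (2011) introduced the partial envelope, whose material subspace needs to contain only $\mathcal B_1=\operatorname{span}(\beta_1)$. Non-normal errors were studied by Zhang et al. (2020), Forzani and Su (2021) and Ma et al. (2022). All of these constructions use orthogonality, which a change of units destroys.

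Cook and Su (2013, 2016) addressed this difficulty by estimating a diagonal scaling matrix, and Zhang, Huang and Zhu (2023) carried the idea over to partial envelopes. The aim is an estimator of a few coefficients that does not depend on the units and still has the envelope gain. These requirements conflict, because the partial envelope saves few parameters when $p_1$ is small, while the scales cost $r-1$. Moreover, a diagonal matrix does not cover other common recodings, such as replacing measurements by their differences.

We show that both requirements can be met when the errors are not normal. The original definition of an envelope requires independence, but the normal likelihood uses only zero correlation. For non-normal errors, independence locates the material subspace without any inner product. There are three main results.

1. Every model (1.1) has a unique smallest *affine partial envelope*. In fixed dimension, under fourth moments and a standard design condition, we construct an equivariant estimator and obtain its limiting distribution, with the error distribution and the envelope dimension unknown (Theorem 1).
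2. Under finite Fisher information, this estimator is efficient. It is also efficient in the one-dimensional scaled partial envelope model with independent parts, provided that $\beta_1$ has no zero row (Theorem 2).
3. Suppose that the errors are sub-Gaussian, the material part is uniformly non-normal and of known fixed dimension, $p_2\le r$, and $n/r$ exceeds a constant. For standardized signals of size at most $\tau$, with $\tau^2\ge(r/n)\log(n/r)$, the minimax risk is of order $\{p_1+\log r+r\min(\tau^2,1)\}/n$. An equivariant estimator attains it, whereas least squares has risk $rp_1/n$ (Theorems 3 and 4).

Identification through non-normality is the principle of independent component analysis and of its subspace version (Cardoso, 1998; Gutch and Theis, 2012). For $r$ independent scalar components, Chen and Bickel (2006) obtained efficient estimators, and Auddy and Yuan (2023) obtained the rate $\sqrt{r/n}$ under a kurtosis condition. Our problem has only two blocks. The immaterial block may be normal, irreducibly dependent, or composed of many further blocks that resemble the material one, and the regression must decide which blocks to retain. We handle this through a stability inequality whose constant does not depend on $r$ (Proposition 2).

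Section 2 reviews the existing models and defines the new one. Section 3 constructs the estimator, and Section 4 gives its properties in fixed dimension. Section 5 treats many responses, and Section 6 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Affine partial envelope model

### 2.1 Review of partial envelope model and scaled partial envelope model

Write $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

The partial envelope is the smallest subspace $\mathcal E\supseteq\mathcal B_1$ for which $P_{\mathcal E}\varepsilon$ and $Q_{\mathcal E}\varepsilon$ are independent. The scaled model imposes this structure on $\Lambda^{-1}Y$, for an unknown positive diagonal matrix $\Lambda$:

$$
\Lambda^{-1}\mathcal B_1\subseteq\mathcal E,\qquad P_{\mathcal E}\Lambda^{-1}\varepsilon\ \perp\!\!\!\perp\ Q_{\mathcal E}\Lambda^{-1}\varepsilon,\qquad \dim\mathcal E=u_1. \tag{2.1}
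$$

The usual coordinate versions replace independence by zero correlation, which is equivalent under normality. We retain independence throughout.

### 2.2 Affine partial envelope model

We say that a subspace $\mathcal S$ *splits* $\varepsilon$ if it has a complement, not necessarily orthogonal, such that the two components of $\varepsilon$ are independent. The whole space always splits $\varepsilon$.

**Proposition 1.** *In model (1.1), the intersection $\mathcal A$ of all subspaces that split $\varepsilon$ and contain $\mathcal B_1$ also splits $\varepsilon$.*

We call $\mathcal A$ the affine partial envelope and write $u=\dim\mathcal A$. In coordinates,

$$
\beta_1=\Gamma\eta,\qquad \varepsilon=\Gamma Z_1+\Gamma_0Z_0,\qquad Z_1\perp\!\!\!\perp Z_0. \tag{2.2}
$$

Here $(\Gamma,\Gamma_0)$ is nonsingular and $\operatorname{span}(\Gamma)=\mathcal A$. The vectors $Z_1\in\mathbb R^u$ and $Z_0\in\mathbb R^{r-u}$ have mean zero and identity covariance.

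**Remark 1.** Proposition 1 is closely related to the uniqueness theorem of Gutch and Theis (2012), and we give a short direct proof. Replacing $Y$ by $GY$ replaces $\mathcal A$ by $G\mathcal A$. Under (2.1), $\mathcal A\subseteq\Lambda\mathcal E$, so $u\le u_1$. For normal errors, $\mathcal A=\mathcal B_1$.

We call an estimator of $\beta_1$ *equivariant* if the transformation $Y_i\mapsto GY_i+a+CX_{2i}$ multiplies it on the left by $G$, for every nonsingular $G$ and all $a$ and $C$.

## 3. Estimators for affine partial envelope model parameters

Let $\mathbb P_n$ denote an average over the observations. Let $x_i$ be the residuals from regressing $X_{1i}$ on $(1,X_{2i})$, and assume that $S_x=\mathbb P_nxx^T>0$. The maximum leverage is $\pi_n=\max_i x_i^TS_x^{-1}x_i/n$, and $1/n\le\pi_n\le1$. Let $\widetilde\beta_1$ and $e_i$ be the least squares estimator and residuals, and put $\widetilde\Sigma=\mathbb P_nee^T$.

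Minimizers below are chosen measurably, and empty blocks are omitted. If a required inverse or feasible point does not exist, the estimator is $\widetilde\beta_1$.

### 3.1 Pilot estimator and selection of the dimension

Let the columns of $E_*$ be the first $r$ linearly independent residuals, and set $L=E_*(E_*^T\widetilde\Sigma^{-1}E_*)^{-1/2}$. Then $LL^T=\widetilde\Sigma$, and transforming the responses by $G$ changes $L$ to $GL$. Hence $L^{-1}e_i$ and $L^{-1}\widetilde\beta_1$ are invariant, and $L$ times any function of them is equivariant. Both of our estimators have this form.

Let $\varphi_n$ be the empirical characteristic function of the $L^{-1}e_i$, and let $\mu$ be the standard normal measure on $\mathbb R^r$. Following the characteristic function approach of Eriksson and Koivunen (2003), define

$$
T_n(\mathcal S)=\big\|\varphi_n(t)-\varphi_n(P_{\mathcal S}t)\varphi_n(Q_{\mathcal S}t)\big\|_{L^2(\mu)}+\|Q_{\mathcal S}L^{-1}\widetilde\beta_1\|_F .
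$$

Let $\widehat u$ be the smallest dimension at which $\min T_n\le n^{-1/4}$, and let $\widehat{\mathcal S}$ be a minimizer of that dimension. Choose an orthogonal matrix $O$ whose first $\widehat u$ columns span $\widehat{\mathcal S}$. Put $\widehat M=O^TL^{-1}$ and $w=\widehat Me$, and partition $w$ into $w_1\in\mathbb R^{\widehat u}$ and $w_0\in\mathbb R^{r-\widehat u}$.

### 3.2 Influence functions

Let $Z\in\mathbb R^m$ have mean zero and identity covariance. Let $\mathcal C$ be the class of continuously differentiable real functions with bounded gradient. Let $\mathcal N$ be the $L^2$ closure of $\{f(Z):f\in\mathcal C,\ E\nabla f(Z)=0\}$.

Define $h(Z)$ as the coordinatewise projection of $Z$ onto $\mathcal N^\perp$, and put $K=Ehh^T$. The space $\mathcal N$ contains the constants and every $f(Z)-Z^TE\nabla f$. Therefore

$$
Eh=0,\qquad EhZ^T=K,\qquad 0\le K\le I,\qquad E(hf)=K\,E\nabla f\quad(f\in\mathcal C). \tag{3.1}
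$$

This definition needs no density. If $Z$ has a density $f_Z$ with score $\psi=-\nabla f_Z/f_Z$ and finite Fisher information $J=E\psi\psi^T$, then $E\nabla f=E\psi f$. In that case $\mathcal N=\psi^\perp$, $h=J^{-1}\psi$ and $K=J^{-1}$. We write $h_k$ and $K_k$ for the quantities belonging to $Z_k$, $k=0,1$.

We estimate $h_k$ by a normalized form of penalized score matching (Cox, 1985; Hyvärinen, 2005). Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-|z-z'|^2/2)$, and put $\lambda=\pi_n^{1/8}$. Among vector functions $f$ with coordinates in $\mathcal H$ and Jacobian $\dot f$, let $\widehat h_k$ minimize

$$
\mathbb P_n|f(w_k)|^2+\lambda\|f\|_{\mathcal H}^2\qquad\text{subject to}\qquad\mathbb P_n\dot f(w_k)=I. \tag{3.2}
$$

Set $\widehat K_k=\mathbb P_n\widehat h_k(w_k)\widehat h_k(w_k)^T$.

### 3.3 One-step estimator

First make an adaptive correction to least squares, in the manner of Bickel (1982):

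$$
\begin{pmatrix}\widehat\eta\\ \widehat\eta_0\end{pmatrix}=\widehat M\widetilde\beta_1+\mathbb P_n\begin{pmatrix}\widehat h_1(w_1)\\ \widehat h_0(w_0)\end{pmatrix}x^TS_x^{-1}.
$$

Next solve the following linear equation for $\widehat A$:

$$
\widehat A(I+\widehat\eta S_x\widehat\eta^T)-\widehat K_0\widehat A\widehat K_1
=\mathbb P_n\widehat h_0(w_0)w_1^T-\widehat K_0\,\mathbb P_nw_0\widehat h_1(w_1)^T+\widehat\eta_0S_x\widehat\eta^T. \tag{3.3}
$$

The affine partial envelope estimator is

$$
\widehat\beta_1=\widehat M^{-1}\begin{pmatrix}\widehat\eta\\ \widehat A\widehat\eta\end{pmatrix}.
$$

It does not depend on the choice of $O$, because the kernel is rotation invariant.

## 4. Theoretical properties of the affine partial envelope estimator

We use the following moment and design conditions, as in Proposition 3 of Zhang, Huang and Zhu (2023).

**(C)** The dimensions, $\beta_1$ and the error distribution are fixed, $E|\varepsilon|^4<\infty$, $S_x\to\Sigma_x>0$, and $\pi_n\to0$.

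**Theorem 1.** *Under (C), $\Pr(\widehat u=u)\to1$, and $\sqrt n\operatorname{vec}(\widehat\beta_1-\beta_1)$ converges in distribution to $N(0,V)$, where $V=V_1+V_2$,*

$$
V_1=\Sigma_x^{-1}\otimes\Gamma K_1\Gamma^T,\qquad
V_2=(\eta^T\otimes\Gamma_0)\,\mathcal L^{-1}(\eta\otimes K_0\Gamma_0^T),
$$

$$
\mathcal L=(I_u+\eta\Sigma_x\eta^T)\otimes I_{r-u}-K_1\otimes K_0>0 .
$$

*Moreover, $V\le\Sigma_x^{-1}\otimes\Sigma$, the asymptotic covariance of least squares. Equality holds if and only if $\varepsilon$ is normal and $\beta_1$ has rank $p_1$.*

**Remark 2.** The term $V_1$ is the covariance attainable with the decomposition known, and $V_2$ is the cost of estimating the decomposition. Put $s=\|\Sigma^{-1/2}\beta_1\Sigma_x^{1/2}\|^2$ and $\theta=\|K_1\|\|K_0\|$. If $\theta<1$, the proof gives

$$
V_2\le\frac{s}{s+1-\theta}\;\Sigma_x^{-1}\otimes\Gamma_0K_0\Gamma_0^T. \tag{4.1}
$$

The matrix $K_0$ reflects ordinary adaptation to the error distribution. The scalar factor is the additional envelope gain, and it tends to zero with the signal. Non-normality thus plays the part that eigenvalue separation plays in the normal theory.

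For example, take $p_1=u=1$ and $Z_0$ normal, so that adaptation alone gains nothing in the immaterial directions. The variance in these directions, relative to least squares, is $s/(s+1-K_1)$. At $s=0.05$, this is $0.26$ for a $t_6$ material error, which has $K_1=6/7$. It is $0.048$ for a uniform or $\chi^2_4$ material error, which has $K_1=0$.

To state optimality, keep the distributions of $Z_1$ and $Z_0$ fixed. Consider the submodel indexed by $\vartheta=(a,A,B)$, in which $\eta$ becomes $\eta+a$ and $(\Gamma,\Gamma_0)$ becomes $(\Gamma,\Gamma_0)G_{A,B}$, where

$$
G_{A,B}=\begin{pmatrix}I&0\\A&I\end{pmatrix}\begin{pmatrix}I&B\\0&I\end{pmatrix}. \tag{4.2}
$$

The parameters $\alpha$ and $\beta_2$ vary so that $EY_i-\beta_1(\vartheta)x_i$ stays fixed.

**Theorem 2.** *Assume (C), and suppose that $Z_1$ and $Z_0$ have finite Fisher information.*

*(a) The estimator $\widehat\beta_1$ is regular in this submodel. For every estimator $\check\beta_1$ and every lower semicontinuous bowl-shaped loss $\varrho$,*

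$$
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\vartheta|\le c/\sqrt n}E_\vartheta\,\varrho\big[\sqrt n\operatorname{vec}\{\check\beta_1-\beta_1(\vartheta)\}\big]\ge E\varrho\{N(0,V)\}.
$$

*(b) Suppose that (2.1) holds with $u_1=1$ and that $\beta_1$ has no zero row. Then, near $\vartheta=0$, the submodel lies in the scaled partial envelope model (2.1) with $u_1=1$. Hence $V$ is also the efficiency bound in that model.*

*(c) If $\check\beta_1$ is equivariant, every weak limit point of the distributions of $\sqrt n\operatorname{vec}(\check\beta_1-\beta_1)$ is the convolution of $N(0,V_2)$ with another distribution.*

**Remark 3.** By (a), knowing $u$ and the distributions of $Z_1$ and $Z_0$ would not help. Part (b) settles the case $p_1=u_1=1$ with nonzero coefficients, which are the dimensions in the data example of Zhang, Huang and Zhu (2023). With unknown scales, no regular estimator then improves on least squares under normal errors, while $\widehat\beta_1$ does so under non-normal errors. Cook and Su (2016) noted a similar disappearance of the normal-theory gain for scaled predictor envelopes. Part (c) shows that, among equivariant estimators, the cost $V_2$ cannot be avoided even at a single parameter value.

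## 5. Theoretical properties with many responses

Theorem 1 is a pointwise limit. We now give a finite-sample bound that holds uniformly, including at signals too weak for the envelope to be selected consistently. Put $b=\Sigma^{-1/2}\beta_1S_x^{1/2}$, and use the invariant risk

$$
R(\check\beta_1)=E\|\Sigma^{-1/2}(\check\beta_1-\beta_1)S_x^{1/2}\|_F^2 .
$$

Least squares has risk $rp_1/n$.

Let $\varphi$ be the characteristic function of $\Sigma^{-1/2}\varepsilon$. On the unit ball, $|\varphi-1|\le1/2$, so the principal logarithm $\ell=\log\varphi$ is defined there. The same holds for $\ell_n=\log\varphi_n$. Define

$$
\Delta(\mathcal S;\ell)=\max_{|t|\le1}|\ell(t)-\ell(P_{\mathcal S}t)-\ell(Q_{\mathcal S}t)|,
$$

$$
\nu(\mathcal S;\ell)=\min_{v\in\mathcal S,\,|v|=1}\ \max_{0\le s\le1/4}|\ell(2sv)-3\ell(sv)-\ell(-sv)| .
$$

The first quantity vanishes on splitting subspaces. The second is built from a third difference, which is zero for a normal variable. It measures non-normality in the most nearly normal direction of $\mathcal S$.

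**Proposition 2.** *If $\Delta(\mathcal S;\ell)\le\delta$, $\Delta(\mathcal S';\ell)\le\delta$ and $\nu(\mathcal S;\ell)\ge\gamma>0$, then*

$$
\|Q_{\mathcal S}P_{\mathcal S'}P_{\mathcal S}\|\le64\,\delta/\gamma .
$$

Thus, when $\delta/\gamma$ is small, every principal angle between the two subspaces is close to $0$ or to $\pi/2$, whatever the value of $r$.

Let $\mathcal P(u,\gamma,\kappa)$ be the class of models (1.1) with the following two properties:

- $E\exp(t^T\Sigma^{-1/2}\varepsilon)\le\exp(\kappa^2|t|^2/2)$ for all $t$.
- Some $u$-dimensional subspace $\mathcal S_*\supseteq\operatorname{span}(b)$ splits $\Sigma^{-1/2}\varepsilon$ and has $\nu(\mathcal S_*;\ell)\ge\gamma$. It need not be minimal.

Put $\rho=\sqrt{r/n}$ and $\widetilde b=L^{-1}\widetilde\beta_1S_x^{1/2}$. For a constant $C_1$, define the candidate family

$$
\widehat{\mathcal F}=\{\mathcal S:\dim\mathcal S=u,\ \Delta(\mathcal S;\ell_n)\le C_1\rho,\ \nu(\mathcal S;\ell_n)\ge\gamma/2\}.
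$$

Call a matrix $b'$ feasible if its span lies in a member of $\widehat{\mathcal F}$ and $\|b'-\widetilde b\|\le C_1\rho$. Let $\overline b$ minimize $\max_{\mathcal S\in\widehat{\mathcal F}}\|P_{\mathcal S}(\widetilde b-b')\|_F$ over feasible matrices, and set $\overline\beta_1=L\overline bS_x^{-1/2}$. This estimator is equivariant.

**Theorem 3.** *Fix $u\ge1$, $\gamma>0$ and $\kappa\ge1$. There are constants $C_0,C_1,C$, depending only on these, such that for $p_2\le r$, $n\ge C_0r$ and every model in $\mathcal P(u,\gamma,\kappa)$,*

$$
R(\overline\beta_1)\le C\left\{\frac{p_1+\log r}{n}+\frac rn\min(\|b\|_F^2,1)+\frac{r^2}{n^2}\log\frac nr\right\}.
$$

**Theorem 4.** *(a) For each $u\ge1$ there are $\gamma_0,c>0$ with the following property. Let $\gamma\le\gamma_0$, $\kappa\ge1$, $n\ge r\ge2u$ and $\tau>0$. Over the models in $\mathcal P(u,\gamma,\kappa)$ with $\Sigma=I$ and $\|b\|_F\le\tau$, every estimator has maximum risk at least*

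$$
c\left\{\min\left(\tau^2,\frac{p_1+\log r}{n}\right)+\frac rn\min(\tau^2,1)\right\}.
$$

*(b) At every model (1.1) with normal errors and $\operatorname{rank}(\beta_1)\le r/2$, every equivariant estimator has risk at least $c\min(\|b\|^2,r/n)$, for an absolute constant $c>0$.*

**Remark 4.** Under their conditions, Theorems 3 and 4(a) agree up to constants when $\tau^2\ge(r/n)\log(n/r)$. If $n\ge r^2$, they agree for all $\tau^2\ge(p_1+\log r)/n$. Below the latter level, the zero estimator is rate optimal. We do not determine the rate between these two levels when $n<r^2$.

The models in Theorem 4(a) satisfy (2.1) with $\Lambda=I$. Where the bounds agree, knowing the units and $\Sigma$ therefore does not improve the minimax rate over this class.

To see the size of the gain, take $p_1=1$, $n=r^2$ and $\|b\|^2=1/r$. Least squares and the zero estimator both have risk $1/r$, and under normal errors every equivariant estimator has risk at least $c/r$. In $\mathcal P(u,\gamma,\kappa)$, the risk of $\overline\beta_1$ is at most $C(\log r)/r^2$.

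## 6. Concluding remarks

Independence of the material and immaterial errors is enough to define an envelope. When the errors are not normal, it also gives efficiency gains that do not depend on how the responses are coded.

Three limitations should be kept in mind. First, zero correlation is not enough for our results. Second, under normal errors, gains that come from known units or from the diagonal restriction on $\Lambda$ are unavailable to a fully equivariant estimator. Third, both estimators use global optimization over subspaces, and $\overline\beta_1$ also uses $(u,\gamma,\kappa)$. We make no claim about computing time or numerical performance. It remains to find a single fast estimator with the guarantees of both Theorems 1 and 3.

## Supplementary Materials

By equivariance we may take $\Sigma=I$. In Sections S2–S5 we also take $(\Gamma,\Gamma_0)=I$, except in the proof of Theorem 2(b).

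The matrix $L^{-1}$ is an orthogonal matrix times $W=\widetilde\Sigma^{-1/2}$, and all our criteria are invariant under simultaneous rotations. Since the proofs apply to every choice of minimizer, we may replace $L^{-1}$ by $W$.

Let $q_i^T$ be the rows of a basis of the full design, normalized so that $\mathbb P_nqq^T=I$. With $H=\mathbb P_n\varepsilon q^T$, we have $e_i=\varepsilon_i-Hq_i$ and $\widetilde\Sigma=\mathbb P_n\varepsilon\varepsilon^T-HH^T$.

Let $\varphi_n^\circ$ be the empirical characteristic function of the true errors. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to $\sin$ and $\cos-1$. This gives

$$
E\sup_{|t|\le R}|\varphi_n^\circ(t)-\varphi(t)|\le8R\sqrt{r/n}. \tag{S.1}
$$

### S1. Proof of Proposition 1

When $\Sigma=I$, independent components must be orthogonal. Hence $\mathcal S$ splits $\varepsilon$ exactly when $\varphi(t)=\varphi(P_{\mathcal S}t)\varphi(Q_{\mathcal S}t)$ for all $t$. In finite dimension it suffices to treat the intersection of two splitting subspaces.

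Let $P$ and $P'$ be their projections, let $\Pi$ project onto their intersection, and put $T=P'P$. Applying the two factorizations alternately gives

$$
\varphi(t)=\varphi(T^kt)R_k(t),\qquad R_k(t)=\prod_{j=0}^{k-1}\varphi(QT^jt)\,\varphi(Q'PT^jt).
$$

Since $T\Pi=\Pi$ and $Q\Pi=Q'P\Pi=0$, we have $R_k(t)=R_k(t-\Pi t)$. Alternating projections converge, so $T^k\to\Pi$. The display at $t-\Pi t$ therefore shows that $R_k(t)\to\varphi(t-\Pi t)$. The display at $t$ then gives $\varphi(t)=\varphi(\Pi t)\varphi(t-\Pi t)$. ∎

### S2. The pilot estimator

Let $\varphi_k$ be the characteristic function of $Z_k$.

**Lemma S1.** *If $v^T\eta=0$ and $v^T\nabla\varphi_1(s)=-v^Ts\,\varphi_1(s)$ for all $s$, then $v=0$. Consequently $\mathcal L>0$.*

*Proof.* Suppose that $|v|=1$. Solving the differential equation along $v$ gives $\varphi_1(s+yv)=\varphi_1(s)e^{-y^2/2}$ for $s\perp v$. Then $\mathcal A\cap v^\perp$ splits $\varepsilon$ and contains $\mathcal B_1$, which contradicts minimality.

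Next, $\mathcal L\ge(I-K_1+\eta\Sigma_x\eta^T)\otimes I$. A null vector $v$ of the first factor satisfies $v^T\eta=0$ and $K_1v=v$. By (3.1), $E(v^TZ_1-v^Th_1)^2=0$, and so $E(v^TZ_1f)=v^TE\nabla f$ for $f\in\mathcal C$. Taking the real and imaginary parts of $e^{\mathrm is^Tz}$ gives the differential equation. Hence $v=0$. ∎

**Lemma S2.** *Under (C), $\Pr(\widehat u=u)\to1$, and $O$ can be chosen so that $\widehat M=I+O_p(n^{-1/2})$.*

*Proof.* Both $H$ and $W-I$ are $O_p(n^{-1/2})$, and hence so is $\mathbb P_n|We-\varepsilon|$. Summing (S.1) over dyadic values of $R$ gives

$$
\sup_t\frac{|\varphi_n(t)-\varphi(t)|}{1+|t|^2}=O_p(n^{-1/2}).
$$

Thus $\sup_{\mathcal S}|T_n(\mathcal S)-T(\mathcal S)|=O_p(n^{-1/2})$, where $T$ is the population criterion. The function $T$ is continuous, and among subspaces of dimension at most $u$ it vanishes only at $\mathcal A$. By compactness, $\Pr(\widehat u=u)\to1$, $\widehat{\mathcal S}$ is consistent, and $T(\widehat{\mathcal S})=O_p(n^{-1/2})$.

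Subspaces near $\mathcal A$ are graphs $\mathcal S_A=\{(s,As)\}$. Write $t=(s,y)$ and use $\nabla\varphi_k(0)=0$. A Taylor expansion gives

$$
T(\mathcal S_A)=\|D_A\|_{L^2(\mu)}+\|A\eta\|_F+O(\|A\|^2),
$$

$$
D_A(s,y)=\varphi_0(y)\,y^TA\nabla\varphi_1(s)-\varphi_1(s)\,\nabla\varphi_0(y)^TAs .
$$

If $D_A\equiv0$, differentiating in $y$ at zero gives $A\nabla\varphi_1(s)=-As\,\varphi_1(s)$. If also $A\eta=0$, Lemma S1 shows that every row of $A$ is zero. The leading terms therefore define a norm of $A$. It follows that $T(\mathcal S_A)\ge c\|A\|$ near zero, which proves the rate. ∎

We work from now on with this choice of $O$, on the event $\widehat u=u$. Put

$$
\delta=w-\varepsilon=(\widehat M-I)\varepsilon-\widehat MHq, \tag{S.2}
$$

with blocks $\delta_1$ and $\delta_0$. Then $\mathbb P_n|\delta|^2=O_p(1/n)$.

### S3. The estimated influence functions

We use two standard properties of $\mathcal H$. Each $f\in\mathcal H$, together with its first two derivatives, is bounded by $C\|f\|_{\mathcal H}$. Also, $\mathcal H$ contains every real Schwartz function whose Fourier transform has compact support.

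Consequently, under any distribution with finite second moments, every $f\in\mathcal C$ has approximants $f_j\in\mathcal H$ with $E(f_j-f)^2\to0$ and $E\nabla f_j\to E\nabla f$. To obtain them, multiply $f$ by a smooth cutoff $\chi(z/R)$, which keeps the gradients uniformly bounded because $f$ grows at most linearly. Then mollify, and finally cut off the Fourier transform smoothly. In particular, $f\mapsto E\nabla f$ maps $\mathcal H$ onto $\mathbb R^m$, so (3.2) and its population version are feasible.

**Lemma S3.** *Let $h_{k,\lambda}$ solve the population version of (3.2) for $Z_k$. Under (C),*

$$
\|h_{k,\lambda}\|_{\mathcal H}=O(\lambda^{-1/2}),\qquad E|h_{k,\lambda}-h_k|^2\to0,\qquad\|\widehat h_k-h_{k,\lambda}\|_{\mathcal H}=o_p(1).
$$

*Proof.* Drop the index $k$. Comparison with a fixed feasible function gives the first claim.

By definition, $h$ is the point of minimum $L^2$ norm in the closure of the affine set $\{f\in\mathcal C^m:E\dot f=I\}$. The members of $\mathcal H^m$ in this set are dense in it: approximate as above, and multiply by the inverse of the mean Jacobian. Hence $\limsup E|h_\lambda|^2\le E|h|^2$. Since $E|h_\lambda|^2=E|h|^2+E|h_\lambda-h|^2$, the second claim follows.

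Define the operator $\mathsf C$ and the elements $\xi_j$ of $\mathcal H$ by $\langle f,\mathsf Cg\rangle=Efg$ and $\langle\xi_j,f\rangle=E\partial_jf$. Lagrange multipliers give

$$
h_\lambda=D_\lambda^{-1}(\mathsf C+\lambda)^{-1}\xi,\qquad (D_\lambda)_{jl}=\langle\xi_j,(\mathsf C+\lambda)^{-1}\xi_l\rangle .
$$

The $\xi_j$ are linearly independent, so $D_\lambda\ge D_1>0$ for $\lambda\le1$. The estimator $\widehat h$ has the same form, with empirical versions of $\mathsf C$ and $\xi$.

These empirical versions have error $O_p(n^{-1/2})$. Indeed, at the true errors they are averages of bounded independent Hilbert space elements, and substituting $w$ changes them by at most $C\,\mathbb P_n|\delta|$. The resolvent identity now gives $\|\widehat h-h_\lambda\|_{\mathcal H}=O_p(n^{-1/2}\lambda^{-3})$. This is $o_p(1)$, because $\lambda\ge n^{-1/8}$. ∎

Lemma S3 and (S.2) imply

$$
\mathbb P_n|\widehat h_k(w_k)-h_k(Z_k)|^2=o_p(1),\qquad\widehat K_k=K_k+o_p(1). \tag{S.3}
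$$

Write $\doteq$ for equality up to $o_p(n^{-1/2})$.

**Lemma S4.** *Under (C), for $c=x$ or $c=Z_{1-k}$,*

$$
\mathbb P_n\widehat h_k(w_k)c^T\doteq\mathbb P_nh_k(Z_k)c^T+\mathbb P_n\delta_kc^T .
$$

*Proof.* Expand $\widehat h_k$ about $Z_k$. The second-order remainder contributes $O_p(\lambda^{-1/2}\max_i|c_i|/n)$. This is $o_p(n^{-1/2})$, because $\max_i|x_i|=O(\sqrt{n\pi_n})$ and $\max_i|\varepsilon_i|=O_p(n^{1/4})$.

For the zeroth-order term, consider the linear map $f\mapsto\mathbb P_nf(Z_k)c$. It has mean zero, by $\mathbb P_nx=0$ or by independence. A second-moment calculation shows that its norm on $\mathcal H$ is $O_p(n^{-1/2})$. We may therefore replace $\widehat h_k$ by $h_{k,\lambda}$. Replacing $h_{k,\lambda}$ by $h_k$ then adds a term with mean zero and variance $o(1/n)$.

In the first-order term, we may replace the Jacobian of $\widehat h_k$ by $\dot h_{k,\lambda}$, since $\mathbb P_n|\delta||c|=O_p(n^{-1/2})$. It remains to replace $\dot h_{k,\lambda}$ by $I$. By (S.2), it suffices to show that $\mathbb P_nf(Z_k)\,a\,c=o_p(1)$, where $f$ is an entry of $\dot h_{k,\lambda}-I$ and $a$ is an entry of $\varepsilon$ or $q$.

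In every case this average has mean zero. This follows from $Ef=0$, from $\mathbb P_nx=0$, or from the independence and zero mean of $Z_{1-k}$. Its variance is at most

$$
C\lambda^{-1}n^{-2}\sum_iEa_i^2|c_i|^2\le C\pi_n/\lambda\to0 .\qquad∎
$$

### S4. Proof of Theorem 1

Let $A$ and $B$ be the lower left and upper right blocks of $\widehat M$. Put $N_k=\mathbb P_nh_k(Z_k)x^TS_x^{-1}$. Residuals are orthogonal to $x$, so $\mathbb P_n\delta x^T=-(\widetilde\beta_1-\beta_1)S_x$. Lemma S4 therefore gives

$$
\begin{pmatrix}\widehat\eta\\\widehat\eta_0\end{pmatrix}\doteq\widehat M\beta_1+\begin{pmatrix}N_1\\N_0\end{pmatrix}.
$$

In particular, $\widehat\eta_0\doteq A\eta+N_0$.

By (S.2), $\mathbb P_n\delta_0Z_1^T\doteq A$. By (S.3), the Cauchy–Schwarz inequality and (3.1),

$$
\mathbb P_n\widehat h_0(w_0)\delta_1^T\doteq\mathbb P_nh_0(Z_0)\delta_1^T\doteq K_0B^T .
$$

Combine these with Lemma S4, and repeat the argument with the blocks interchanged:

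$$
\mathbb P_n\widehat h_0(w_0)w_1^T\doteq\mathbb P_nh_0Z_1^T+A+K_0B^T,
$$

$$
\mathbb P_nw_0\widehat h_1(w_1)^T\doteq\mathbb P_nZ_0h_1^T+B^T+AK_1 .
$$

The terms in $B$ cancel in (3.3). Regard $\mathcal L$ as the map $A\mapsto A(I+\eta\Sigma_x\eta^T)-K_0AK_1$. The right side of (3.3) is then $\mathcal LA+U_n+o_p(n^{-1/2})$, where

$$
U_n=\mathbb P_n\{h_0(Z_0)(Z_1+\eta x)^T-K_0Z_0h_1(Z_1)^T\}.
$$

The linear map on the left side of (3.3) converges to $\mathcal L$, which is invertible by Lemma S1. Hence $\widehat A\doteq A+\mathcal L^{-1}U_n$, and

$$
\widehat\beta_1-\beta_1\doteq\begin{pmatrix}N_1\\(\mathcal L^{-1}U_n)\eta\end{pmatrix}. \tag{S.4}
$$

Lindeberg's condition holds because $\pi_n\to0$. The limiting covariance of $\sqrt n\operatorname{vec}N_1$ is $\Sigma_x^{-1}\otimes K_1$. By (3.1), that of $\sqrt n\operatorname{vec}U_n$ is

$$
(I+\eta\Sigma_x\eta^T)\otimes K_0+K_1\otimes K_0^2-2K_1\otimes K_0^2=\mathcal L(I\otimes K_0).
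$$

The two are uncorrelated, since each summand of $U_n$ has mean zero given $Z_1$. As $\mathcal L$ commutes with $I\otimes K_0$, we obtain $V$.

For the comparison with least squares, diagonalize $K_0$. The block of $V_2$ belonging to an eigenvalue $k$ is

$$
k\,\eta^T(\eta\Sigma_x\eta^T+I-kK_1)^{-1}\eta\le k\Sigma_x^{-1}.
$$

This proves $V\le\Sigma_x^{-1}\otimes\Sigma$. The bound $I-kK_1\ge(1-\theta)I$ gives (4.1).

Equality forces $K_1=I$ and $K_0=I$. By the differential equation in the proof of Lemma S1, the errors are then normal. For normal errors, $u=\operatorname{rank}(\beta_1)<r$, and the block is $\eta^T(\eta\Sigma_x\eta^T)^{-1}\eta$. It equals $\Sigma_x^{-1}$ exactly when $u=p_1$. ∎

### S5. Proof of Theorem 2

(a) Let $f$ be the density of $(Z_1,Z_0)$. Translations and the two shears in (4.2) each act as a strongly continuous unitary group on $L^2(\mathbb R^r)$. Their generators, applied to $\sqrt f$, are multiples of the entries of $\psi_k\sqrt f$, $\psi_0Z_1^T\sqrt f$ and $\psi_1Z_0^T\sqrt f$. These are square integrable, by independence. Hence the family of distributions of $m+G_{A,B}\varepsilon$ is differentiable in quadratic mean at $(m,A,B)=0$.

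Since $S_x\to\Sigma_x$ and $\pi_n\to0$, the submodel is locally asymptotically normal. Its score in direction $(a,A,B)$ is

$$
\psi_1^Tax+\psi_0^TA(Z_1+\eta x)+\psi_1^TBZ_0 .
$$

Because $h_k=K_k\psi_k$, the expansion (S.4) is asymptotically a linear function of these scores.

We have $Eh_k\psi_k^T=EZ_k\psi_k^T=I$. The limiting covariances of $\sqrt nN_1$ and $\sqrt nU_n$ with the normalized score are therefore $a$ and

$$
A(I+\eta\Sigma_x\eta^T)-K_0AK_1+K_0B^T-K_0B^T=\mathcal LA .
$$

By Le Cam's third lemma, the limit of $\sqrt n(\widehat\beta_1-\beta_1)$ is shifted by the matrix with blocks $a$ and $A\eta$. This is the derivative of $\beta_1(\vartheta)$, so the estimator is regular.

A regular estimator that is asymptotically linear in the scores attains the information bound. That bound is therefore $V$, and the inequality is the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5).

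The expansion (S.4) is also uncorrelated with every score $s_1(Z_1)+s_0(Z_0)$, and $\widehat\beta_1$ is invariant under changes of $\alpha$ and $\beta_2$. Regularity therefore persists when the nuisance parameters are perturbed as well.

(b) Return to the original coordinates. Here $u=1$, and the vector $\Gamma$ has no zero entry. The decomposition (2.2) satisfies (2.1) exactly when $\Gamma_0^T\Lambda^{-2}\Gamma=0$. Since $\Gamma_0^T\Sigma^{-1}\Gamma=0$, this says that $\Lambda^{-2}\Gamma$ is a multiple of $\Sigma^{-1}\Gamma$. The multiple is positive, as multiplication by $\Gamma^T$ shows. Such a $\Lambda$ exists if and only if

$$
\Gamma_j(\Sigma^{-1}\Gamma)_j>0,\qquad j=1,\dots,r .
$$

These inequalities hold at $\vartheta=0$, and hence in a neighborhood of it.

(c) The submodel with $a=0$ is obtained by transforming the data by $G_{A,B}$. At $\vartheta=(0,A,B)/\sqrt n$, the normalized error of an equivariant estimator is distributed as $G_{A/\sqrt n,B/\sqrt n}$ times its normalized error at zero. Along any weakly convergent subsequence, the estimator is therefore regular in this smaller submodel. By the calculation in (a), its information bound is $V_2$. The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) completes the proof. ∎

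### S6. Proof of Proposition 2 and a covering lemma

We use a quantitative form of the finite-difference argument for the Darmois–Skitovich theorem (Kagan et al., 1973, Chapter 3).

*Proof of Proposition 2.* Let $P$ and $P'$ project onto $\mathcal S$ and $\mathcal S'$. Then $(QP'P)^TQP'P=PP'P-(PP'P)^2$. Let $v\in\mathcal S$ be a unit eigenvector of $PP'P$ with eigenvalue $c^2\in(0,1)$, where $c>0$, and put $\sigma=\sqrt{1-c^2}$. It suffices to prove that $c\sigma\le64\delta/\gamma$.

The unit vectors $a=P'v/c$ and $a'=Q'v/\sigma$ satisfy $Pa=cv$ and $Pa'=\sigma v$. On the unit ball, the function

$$
F(t)=\ell(Pt)+\ell(Qt)-\ell(P't)-\ell(Q't)
$$

is bounded by $2\delta$.

Fix $s\in[0,1/4]$, and put $m=\lceil1/c\rceil$ and $m'=\lceil1/\sigma\rceil$. Write $\mathsf D_zf(t)=f(t+z)-f(t)$. Apply to $F$ the three differences with increments

$$
sv,\qquad \frac{sa}{mc},\qquad\frac{sa'}{m'\sigma}.
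$$

Each increment has length at most $s$. They annihilate $\ell(Qt)$, $\ell(Q't)$ and $\ell(P't)$, respectively. With $g(y)=\ell(yv)$, evaluation at $t=yv$ gives

$$
|\mathsf D_s\mathsf D_{s/m}\mathsf D_{s/m'}\,g(y)|\le16\delta,\qquad|y|\le s .
$$

Sum over $y=-s+js/m+j's/m'$, for $0\le j<m$ and $0\le j'<m'$. The sum telescopes to

$$
\mathsf D_s^3g(-s)=g(2s)-3g(s)-g(-s).
$$

Maximizing over $s$ gives $\gamma\le16\delta mm'\le64\delta/(c\sigma)$. ∎

We next use Theorem 9.3 of Alon (2003). Let a real $N\times N$ matrix have unit diagonal and off-diagonal entries bounded in absolute value by $t$, where $N^{-1/2}\le t<1/2$. Then its rank is at least $c\log N/\{t^2\log(1/t)\}$. Hence $N$ unit vectors in $\mathbb R^r$ with pairwise inner products at most $t<1/2$ in absolute value satisfy

$$
\log N\le C(1+rt^2)\log(1/t). \tag{S.5}
$$

**Lemma S5.** *Let $0<\zeta\le1/20$, and let $\mathcal F$ be a family of $u$-dimensional subspaces of $\mathbb R^r$. Suppose that every principal angle between two members has sine or cosine at most $\zeta$. Then there is a set $\mathbb V$ of $u$-dimensional subspaces with*

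$$
\log|\mathbb V|\le C_u(1+r\zeta^2)\log(1/\zeta),
$$

*such that each $\mathcal S\in\mathcal F$ has $\|P_{\mathcal S}-P_{\mathcal V}\|\le2\zeta$ for some $\mathcal V\in\mathbb V$.*

*Proof.* Put $d(\mathcal V,\mathcal S)=\|Q_{\mathcal S}P_{\mathcal V}\|$. This satisfies the triangle inequality, and it equals $\|P_{\mathcal S}-P_{\mathcal V}\|$ when the dimensions agree. We construct sets $\mathbb V_j$ of $j$-dimensional subspaces such that every $\mathcal S\in\mathcal F$ has $d(\mathcal V,\mathcal S)\le2\zeta$ for some $\mathcal V\in\mathbb V_j$. Start with the zero subspace.

Fix $j<u$ and $\mathcal V\in\mathbb V_j$. For each $\mathcal S\in\mathcal F$ with $d(\mathcal V,\mathcal S)\le2\zeta$, choose a unit vector $y_{\mathcal S}\in\mathcal S\cap\mathcal V^\perp$. Select a maximal subfamily whose vectors have pairwise inner products at most $6\zeta$ in absolute value. Its size is bounded by (S.5). By maximality, each $\mathcal S$ under consideration has a selected $\mathcal S'$, possibly itself, with $|y_{\mathcal S}^Ty_{\mathcal S'}|>6\zeta$.

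Let $\mathcal U\subseteq\mathcal S'$ be spanned by the principal vectors whose angles with $\mathcal S$ have sine at most $\zeta$. Then $d(\mathcal U,\mathcal S)\le\zeta$ and $\|P_{\mathcal S}(P_{\mathcal S'}-P_{\mathcal U})\|\le\zeta$. For a unit vector $v\in\mathcal V$,

$$
|Q_{\mathcal U}v|\le|Q_{\mathcal S'}v|+|(P_{\mathcal S'}-P_{\mathcal U})P_{\mathcal S}v|+|Q_{\mathcal S}v|\le5\zeta<1 .
$$

Thus $\dim\mathcal U\ge j$. If equality held, then $|P_{\mathcal U}y_{\mathcal S'}|\le\|P_{\mathcal U}-P_{\mathcal V}\|\le5\zeta$. This would give $|P_{\mathcal S}y_{\mathcal S'}|\le6\zeta$, a contradiction. So $\dim\mathcal U\ge j+1$.

For every $\mathcal V$ and every selected $\mathcal S'$, include in $\mathbb V_{j+1}$ a $\zeta$-net of the $(j+1)$-dimensional subspaces of $\mathcal S'$. Each net needs at most $(3/\zeta)^{u^2}$ members. One of them is within $\zeta$ of a subspace of $\mathcal U$, and so has $d(\cdot,\mathcal S)\le2\zeta$. After $u$ steps, take $\mathbb V=\mathbb V_u$. ∎

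### S7. Proof of Theorem 3

Take $\Sigma=I$ and $S_x=I$, and put $\Xi=\widetilde\beta_1-b=\mathbb P_n\varepsilon x^T$. Constants may depend on $(u,\gamma,\kappa)$. We take $C_0$ large, so that $\rho$ is as small as needed.

*Step 1: a good event.* With probability at least $1-e^{-r}$,

$$
\|\mathbb P_n\varepsilon\varepsilon^T-I\|\le C\rho,\qquad\|\Xi\|\le\|H\|\le C\rho,\qquad\sup_{|t|\le1}|\varphi_n^\circ(t)-\varphi(t)|\le C\rho .
$$

The first bound is the sub-Gaussian covariance inequality (Vershynin, 2018, Theorem 4.6.1). The second follows from a net argument, since $H$ has at most $2r$ columns and $t^THy$ is sub-Gaussian with variance proxy $\kappa^2/n$ for unit $t$ and $y$. The third follows from (S.1) and the bounded differences inequality.

On this event, $\|W-I\|\le C\rho$ and $\sup_{|t|\le1}\mathbb P_n\{t^T(We-\varepsilon)\}^2\le C\rho^2$. Hence $\sup_{|t|\le1}|\ell_n(t)-\ell(t)|\le C\rho$.

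The function $\ell$ is 2-Lipschitz on the unit ball, and $\|P_{W\mathcal S_*}-P_{\mathcal S_*}\|\le C\rho$. Choose $C_1$, and then $C_0$, sufficiently large. Then $W\mathcal S_*\in\widehat{\mathcal F}$, and $b_*=Wb$ is feasible. Furthermore, $\widehat{\mathcal F}$ is contained in the nonrandom family

$$
\mathcal F=\{\mathcal S:\dim\mathcal S=u,\ \Delta(\mathcal S;\ell)\le C\rho,\ \nu(\mathcal S;\ell)\ge\gamma/4\}.
$$

By Proposition 2, there is $C_2\ge1$ such that $\|Q_{\mathcal S}P_{\mathcal S'}P_{\mathcal S}\|\le C_2\rho$ for all $\mathcal S,\mathcal S'\in\mathcal F$.

*Step 2: the error on the good event.* Put $d=\overline b-b_*$ and $\Psi=\sup_{\mathcal S\in\mathcal F}\|P_{\mathcal S}W\Xi\|_F$. Since $\widetilde b-b_*=W\Xi$ and $b_*$ is feasible, $\|P_{\mathcal S}d\|_F\le2\Psi$ for every $\mathcal S\in\widehat{\mathcal F}$.

Let $P$ project onto $W\mathcal S_*$, and let $P'$ project onto a candidate containing $\operatorname{span}(\overline b)$. Since $Qd=QP'\overline b$,

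$$
d=Pd+QP'd+QP'Pb_* .
$$

Thus $\|d\|_F\le4\Psi+C\rho\|b\|_F$. Also, $d$ has rank at most $2u$ and $\|d\|\le2C_1\rho$. Together these give

$$
\|\overline\beta_1-b\|_F^2=\|W^{-1}d\|_F^2\le C\{\Psi^2+\rho^2\min(\|b\|_F^2,1)\}. \tag{S.6}
$$

*Step 3: the noise term.* The nonzero singular values of $Q_{\mathcal S}P_{\mathcal S'}P_{\mathcal S}$ are the products of the sine and cosine of the principal angles. Lemma S5 therefore applies to $\mathcal F$ with $\zeta=\max\{2C_2\rho,\,1/(20\sqrt r)\}$. It gives a nonrandom set $\mathbb V$ with

$$
\log|\mathbb V|\le C\{\log r+r\rho^2\log(1/\rho)\}.
$$

On the good event, $\Psi\le\max_{\mathcal V\in\mathbb V}\|P_{\mathcal V}\Xi\|_F+C\zeta\rho$, and $\zeta^2\rho^2\le C(\rho^4+1/n)$.

For fixed $\mathcal V$, the matrix $\sqrt nP_{\mathcal V}\Xi$ is a sub-Gaussian vector with variance proxy $\kappa^2$ in a space of dimension $up_1$. Integrating its moment generating function against a normal density gives

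$$
E\exp\{n\|P_{\mathcal V}\Xi\|_F^2/(4\kappa^2)\}\le2^{up_1/2}.
$$

By Jensen's inequality,

$$
E\max_{\mathcal V\in\mathbb V}\|P_{\mathcal V}\Xi\|_F^2\le4\kappa^2(up_1+\log|\mathbb V|)/n .
$$

Together with (S.6), this gives the stated bound on the good event.

*Step 4: the complementary event.* By the constraint on $\overline b$, the loss never exceeds $2\|\Xi\|_F^2+2C_1^2\rho^2\operatorname{tr}\widetilde\Sigma$. This variable has $L^2$ norm at most $Cr^2/n$. The complementary event therefore contributes at most $Cr^2e^{-r/2}/n\le C/n$. ∎

### S8. Proof of Theorem 4

Take $S_x=I$, and choose $\alpha$ and $\beta_2$ so that $EY_i=bx_i$. We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7). Suppose that $m$ orthonormal coordinates of the parameter range over $\{-t,t\}^m$, and that neighboring vertices have Kullback–Leibler divergence at most $1$. Then the maximum squared error risk is at least $cmt^2$.

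(a) Let $\xi=(\omega_0+N)/\sqrt2$, where $\omega_0$ is a random sign and $N$ is an independent standard normal variable. Then $\xi$ has variance one, variance proxy one, and fourth cumulant $-1/2$.

A unit linear combination of $u$ independent copies of $\xi$ is symmetric and has fourth cumulant $\kappa_4<0$. The third difference in the definition of $\nu$ is $\kappa_4s^4/2+O(s^6)$, which is not identically zero. By continuity and compactness, the value of $\nu$ for these $u$ copies is a number $\gamma_0>0$.

First let all $r$ error coordinates be independent copies of $\xi$. Every $b$ with a single nonzero row then gives a model in the class. Revealing the random signs can only increase the divergence, so the divergence between $b$ and $b'$ is at most $n\|b-b'\|_F^2$. Assouad's lemma, applied to the first row, gives the bound $c\min(\tau^2,p_1/n)$.

Fano's inequality, applied to $r$ matrices whose only nonzero entries have equal size and lie in different rows, gives $c\min\{\tau^2,(\log r)/n\}$. For bounded $r$, this already follows from the preceding bound.

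For the remaining term, let $\mathbf e_j$ denote the coordinate vectors. For $\omega\in\{-1,1\}^{r-u}$, define

$$
v_\omega=\{1-(r-u)t^2\}^{1/2}\mathbf e_1+t\sum_{j=1}^{r-u}\omega_j\mathbf e_{u+j},\qquad
\Gamma_\omega=(v_\omega,\mathbf e_2,\dots,\mathbf e_u).
$$

Let the error have independent $\xi$ coordinates along $\Gamma_\omega$, and be independently standard normal on the orthogonal complement. Let $b$ have first column $\min(\tau,1)v_\omega$ and all other columns zero. These models belong to the class and have $\Sigma=I$.

Given the random signs in the errors, the observations are normal with covariance $I-\Gamma_\omega\Gamma_\omega^T/2$, whose eigenvalues lie in $[1/2,1]$. Between neighboring vertices, this covariance changes by $O(t)$ in Frobenius norm, and the $i$th mean changes by $O\{t(1+|x_i|)\}$. The divergence is therefore at most $Cnt^2$. With $t=c/\sqrt n$, Assouad's lemma gives $c\min(\tau^2,1)r/n$. The maximum of the three bounds is at least one third of their sum.

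(b) The risk of an equivariant estimator is constant on each orbit of the group. We may assume that $b\ne0$. We may also take $\Sigma=I$ and let the left singular vectors of $b$ be $\mathbf e_1,\dots,\mathbf e_k$, with $k\le r/2$ and the largest singular value first.

Replace $\mathbf e_1$ by $v_\omega$, defined with $k$ in place of $u$. Each resulting matrix is an orthogonal transformation of $b$. Since the errors are standard normal, all these models lie in the same orbit. Neighboring vertices have divergence $2n\|b\|^2t^2$. Take $t^2=\min\{1/r,\,1/(2n\|b\|^2)\}$. Assouad's lemma shows that the common risk is at least

$$
c(r-k)\|b\|^2t^2\ge c'\min(\|b\|^2,r/n).\qquad∎
$$

## References

Alon, N. (2003). Problems and results in extremal combinatorics, I. *Discrete Mathematics* **273**, 31–53.

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

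Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics* **10**, 647–671.

Cardoso, J.-F. (1998). Multidimensional independent component analysis. In *Proceedings of ICASSP* **4**, 1941–1944.

Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *The Annals of Statistics* **34**, 2825–2855.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica* **20**, 927–1010.

Cook, R. D. and Su, Z. (2013). Scaled envelopes: scale-invariant and efficient estimation in multivariate linear regression. *Biometrika* **100**, 939–954.

Cook, R. D. and Su, Z. (2016). Scaled predictor envelopes and partial least-squares regression. *Technometrics* **58**, 155–165.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics* **37**, 271–288.

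Eriksson, J. and Koivunen, V. (2003). Characteristic-function-based independent component analysis. *Signal Processing* **83**, 2195–2208.

Forzani, L. and Su, Z. (2021). Envelopes for elliptical multivariate linear regression. *Statistica Sinica* **31**, 301–332.

Gutch, H. W. and Theis, F. J. (2012). Uniqueness of linear factorizations into independent subspaces. *Journal of Multivariate Analysis* **112**, 48–62.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* **6**, 695–709.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. New York: Wiley.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

Ma, L., Kang, H. and Liu, L. (2022). Semiparametric efficient dimension reduction in multivariate regression with an inner envelope. arXiv:2205.11573.

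Su, Z. and Cook, R. D. (2011). Partial envelopes for efficient estimation in multivariate linear regression. *Biometrika* **98**, 133–146.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Zhang, J., Huang, Z. and Zhu, L. (2023). Scaled partial envelope model in multivariate linear regression. *Statistica Sinica*. doi:10.5705/ss.202020.0352.

Zhang, X., Lee, C. E. and Shao, X. (2020). Envelopes in multivariate regression models with nonlinearity and heteroscedasticity. *Biometrika* **107**, 965–981.
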